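# A SHORT PROOF OF THE THRESHOLDING BOUND FOR WEIGHTED $\chi^2$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Johnstone (2001) bounded the risk of thresholding a weighted non-central $\chi^2$ variable by an absolute constant times the rescaled risk in the unweighted problem. We give a short, self-contained proof. Once the weights are sorted, the weighted noise is an average of unweighted partial sums, and a first passage argument applies. No correlation inequality or moment calculation is needed. A separate computation lowers the constant from 180 to 3.16.

*Key words and phrases:* Contraction principle, Lévy's inequality, noncentral $\chi^2$, quadratic functional, soft thresholding.

## 1. Introduction

Let $y_k\sim N(\theta_k,\epsilon^2)$, $k=1,\ldots,d$, be independent, with $\epsilon>0$ known. The functionals $\rho_\alpha=\sum\alpha_k\theta_k^2$ and $\rho=\sum\theta_k^2$ have unbiased estimates $R_\alpha=\sum\alpha_k(y_k^2-\epsilon^2)$ and $R=\sum(y_k^2-\epsilon^2)$. Either estimate can be shrunk toward zero by the rule

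$$\hat\rho(x;t)=(x-t\epsilon^2)_+, \tag{1.1}$$

where $x_+=\max(x,0)$. Throughout, the weights satisfy

$$1\le\alpha_k\le\bar\alpha. \tag{1.2}$$

The main theorem of Johnstone (2001, Theorem 2.1), a paper cited below as [J], bounds the risk of thresholding $R_\alpha$ in terms of the risk of thresholding $R$. It is the basis there for weighted mean squared error bounds and for adaptive estimation of $\int(D^lf)^2$.

The proof in [J] is the only one we know of. It converts risks to tail probabilities and compares the tails by the correlation inequality for associated variables. It then requires that every *weighted* non-central $\chi^2$ variable fall on each side of its mean with probability bounded away from zero. This is the longest part, and takes three further results: an extremal moment problem, an inequality between asymmetry and kurtosis, and a kurtosis calculation using Gaussian moments up to order eight.

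We keep from [J] the idea of reducing the theorem to an asymmetry bound, but we remove the weights first. Independence then takes the place of association. The asymmetry bound is needed only for *unweighted* variables, where it follows from a sign change and the central limit theorem for $\chi^2_n$.

The device that removes the weights is classical. Summation by parts followed by Lévy's maximal inequality is the usual proof of the tail form of Kahane's contraction principle for symmetric summands. That form is commonly credited to Kwapień; see Ledoux and Talagrand (1991, Theorem 4.4). Petrov (1975) extended Lévy's inequality to increments satisfying only a quantile condition. Proposition 2.2 combines these two arguments. Our contribution is to observe that they apply to the non-convex loss of (1.1), and that they make any study of weighted $\chi^2$ distributions unnecessary.

Section 2 contains the whole proof. Section 3 and the Appendix concern the numerical value of the constant and are not needed for the theorem.

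## 2. Comparison Bound for $L_q$ Error

**Theorem 2.1.** ([J]) *There is an absolute constant $\gamma$ such that, for all $q>0$, all $d,\theta,\epsilon$, all $t\in\mathbb R$ and all weights satisfying (1.2),*

$$E|\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha|^q\le\gamma\,\bar\alpha^q\,E|\hat\rho(R;t)-\rho|^q. \tag{2.1}$$

We deduce this from a statement about sums of independent variables.

**Proposition 2.2.** *Let $e_1,\ldots,e_d$ be independent, with partial sums $S_0=0$ and $S_j=e_1+\cdots+e_j$. Suppose that, for some $\gamma\ge1$,*

$$\min\{P(S_d-S_j\ge0),\,P(S_d-S_j\le0)\}\ge\gamma^{-1},\qquad 0\le j\le d. \tag{2.2}$$

*Let $L\ge0$ be non-increasing on $(-\infty,\tau]$ and non-decreasing on $[\tau,\infty)$. If $V=\sum a_ke_k$ with $1\ge a_1\ge\cdots\ge a_d\ge0$, then $EL(V)\le\gamma\,EL(S_d)$.*

**Proof.** With $a_0=1$ and $a_{d+1}=0$,

$$V=\sum_{j=0}^d(a_j-a_{j+1})S_j.$$

The coefficients are non-negative and sum to one. So $V$ lies between the smallest and the largest $S_j$, and hence $L(V)\le\max_jL(S_j)$.

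Fix $u\ge0$, and let $A_j$ be the event that $j$ is the first index in $\{0,\ldots,d\}$ with $L(S_j)>u$. Condition on $e_1,\ldots,e_j$, which determine $A_j$ and $S_j$ and are independent of $S_d-S_j$. By (2.2), with conditional probability at least $\gamma^{-1}$ this remaining increment points away from $\tau$: it is $\ge0$ if $S_j\ge\tau$, and $\le0$ if $S_j<\tau$. When it does, $L(S_d)\ge L(S_j)$. Since the $A_j$ are disjoint,

$$P\{L(V)>u\}\le\sum_{j=0}^dP(A_j)\le\gamma\sum_{j=0}^dP\big(A_j\cap\{L(S_d)>u\}\big)\le\gamma\,P\{L(S_d)>u\}. \tag{2.3}$$

Now integrate over $u\ge0$. ∎

**Proof of Theorem 2.1.** Relabel the coordinates so that $\alpha_1\ge\cdots\ge\alpha_d$, and take

$$e_k=y_k^2-\theta_k^2-\epsilon^2,\qquad a_k=\alpha_k/\bar\alpha,\qquad\tau=t\epsilon^2.$$

Then $R=\rho+S_d$ and $R_\alpha=\rho_\alpha+\bar\alpha V$, so the two estimation errors are

$$\begin{aligned}
\hat\rho(R;t)-\rho&=\max(S_d-\tau,\,-\rho),\\
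\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha&=\bar\alpha\max(V-\tau,\,-\rho_\alpha/\bar\alpha).
\end{aligned}$$

For $m\ge0$, the quantity $|\max(x,-m)|$ equals $x$ if $x\ge0$ and $\min(|x|,m)$ if $x<0$. It is therefore non-decreasing in $m$, and $L(x)=|\max(x-\tau,-\rho)|^q$ has the shape required in Proposition 2.2. Since $0\le\rho_\alpha/\bar\alpha\le\rho$,

$$|\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha|^q\le\bar\alpha^qL(V),\qquad|\hat\rho(R;t)-\rho|^q=L(S_d). \tag{2.4}$$

Thus (2.1) follows from Proposition 2.2, provided (2.2) holds with an absolute constant. The case $j=d$ is trivial. For $j<d$ we have $S_d-S_j=\epsilon^2(W-EW)$, where $W=\epsilon^{-2}\sum_{k>j}y_k^2$ is an ordinary non-central $\chi^2$ variable. Lemma 2.3 below therefore completes the proof. ∎

### 2.1. Asymmetry of unweighted $\chi^2$ variables

Write $\chi^2_n(\xi)$ for the law of $W=|Z+\nu|^2$, where $Z\sim N(0,I_n)$ and $|\nu|^2=\xi$. Its mean is $n+\xi$. For the central law, put $p_n=P(\chi^2_n\ge n)$.

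**Lemma 2.3.** *There is an absolute constant $\gamma$ such that, for all $n\ge1$, $\xi\ge0$ and $W\sim\chi^2_n(\xi)$,*

$$\min\{P(W\ge EW),\,P(W\le EW)\}\ge\gamma^{-1}.$$

**Proof.** We have

$$W-EW=(|Z|^2-n)+2\langle\nu,Z\rangle.$$

Replacing $Z$ by $-Z$ preserves its law, fixes the first term and changes the sign of the second. Hence $P(W\ge EW)\ge p_n/2$ and $P(W\le EW)\ge(1-p_n)/2$. Each $p_n$ lies in $(0,1)$, and $p_n\to1/2$ by the central limit theorem. So the sequence $(p_n)$ is bounded away from both 0 and 1. ∎

## 3. An Explicit Constant and Consequences

The argument of [J] gives $\gamma=12\times15=180$. Because Lemma 2.3 involves no weights, its best constant can be found exactly. The proof is in the Appendix.

**Proposition 3.1.** *For all $n\ge1$, $\xi\ge0$ and $W\sim\chi^2_n(\xi)$,*

$$0.3173\ldots=p_1\le P(W\ge EW)\le\tfrac12. \tag{3.1}$$

The upper bound is the median-mean inequality for non-central $\chi^2$; see Sen (1989). For $\xi=0$, both bounds follow from a monotonicity theorem of Chojnacki (2008); see also Pinelis (2020).

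**Corollary 3.2.** *Theorem 2.1 holds with $\gamma=1/p_1<3.16$. Moreover, for all $u\ge0$,*

$$P\{|\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha|>\bar\alpha u\}\le p_1^{-1}\,P\{|\hat\rho(R;t)-\rho|>u\}. \tag{3.2}$$

**Proof.** By (3.1), condition (2.2) holds with $\gamma=1/p_1$. For (3.2), combine (2.3) and (2.4) with $q=1$. ∎

**Remarks.** 1. The weighted risk bound and the adaptivity result of [J] (Corollary 3.3 and Theorem 4.1 there) depend on Section 2 of that paper only through (2.1). The present proof can be substituted without other changes.

2. A sharp asymmetry bound for *weighted* variables is conjectured after Proposition 2.4 of [J], with $\chi^2_1$ as the extreme case. We do not prove that conjecture, but Corollary 3.2 gives Theorem 2.1 the constant that it would supply.

3. Section 2 makes little use of normality. Suppose $y_k=\theta_k+\epsilon z_k$, with the $z_k$ i.i.d. and symmetric, $Ez_k^2=1$ and $Ez_k^4<\infty$. The probabilities $P(\sum_1^nz_k^2\ge n)$ and $P(\sum_1^nz_k^2\le n)$ are positive, and they either tend to $1/2$ or are identically 1. The same proof then gives (2.1), with $\gamma$ depending only on the law of $z_1$. A kurtosis argument would require eight moments.

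## Appendix

**Proof of (3.1).** Let $g_m$ and $\tilde F_m$ be the density and survivor function of central $\chi^2_m$. For $x>0$,

$$g_{m+2}(x)=\frac xm\,g_m(x),\qquad\tilde F_{m+2}(x)-\tilde F_m(x)=2g_{m+2}(x). \tag{A.1}$$

The first identity is read off from the density. The second follows by integrating $2g_{m+2}'=g_m-g_{m+2}$ over $(x,\infty)$.

1°. *Central case.* The density $g_{n+2}$ is largest at $n$, so (A.1) gives

$$p_{n+2}-p_n=2g_{n+2}(n)-\int_n^{n+2}g_{n+2}(x)\,dx\ge0.$$

Since $p_2=e^{-1}>p_1$, we have $p_n\ge p_1$ for every $n$.

2°. *Non-central case.* Fix $n$, and let $h(\xi)=P\{\chi^2_n(\xi)\ge n+\xi\}$, so that $h(0)=p_n$. As $\xi\to\infty$, the decomposition in Lemma 2.3 shows that $(W-EW)/(2\sqrt\xi)$ tends in law to $N(0,1)$, so $h(\xi)\to1/2$. It is therefore enough to show that $h'\ge0$.

Put $x=n+\xi$ and $\pi_j=e^{-\xi/2}(\xi/2)^j/j!$, with $\pi_{-1}=0$. The Poisson mixture representation of $\chi^2_n(\xi)$ reads $h(\xi)=\sum_{j\ge0}\pi_j\tilde F_{n+2j}(x)$. We may differentiate termwise, because the $g_m$ are uniformly bounded on $[1,\infty)$. Using $d\pi_j/d\xi=(\pi_{j-1}-\pi_j)/2$ and (A.1), we obtain

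$$h'(\xi)=B-A,\qquad A=\sum_j\pi_jg_{n+2j}(x),\qquad B=\sum_j\pi_jg_{n+2j+2}(x).$$

From $2j\pi_j=\xi\pi_{j-1}$ we get $\sum_j2j\,\pi_jg_{n+2j}(x)=\xi B$. By (A.1) and the inequality $s\ge2-s^{-1}$ for $s>0$,

$$B=\sum_j\pi_jg_{n+2j}(x)\,\frac{x}{n+2j}\ge\sum_j\pi_jg_{n+2j}(x)\Big(2-\frac{n+2j}{x}\Big)=2A-\frac{nA+\xi B}{x}.$$

Since $x=n+\xi$, this rearranges to $(n+2\xi)(B-A)\ge0$. ∎
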